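# A Gradient Method That Finds Approximate Pontryagin Extremals for a Class of Free Terminal Time Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study what a gradient method computes when the values and switching times of a step control are optimized together. The data have locally Lipschitz derivatives, and the system stops, within a bounded time, on first meeting a surface. We treat three cases: constant stopping time, minimal stopping time, and maximal stopping time. The initial control is padded with pieces of length zero whose values sample the control set. If there are enough pieces, normalized gradient steps produce a control satisfying Pontryagin's maximum condition up to an integrated error $\varepsilon$. For a fixed number of inputs, polynomially many pieces and steps in $1/\varepsilon$ suffice. We assume neither convexity of the dynamics or cost nor any crossing condition, so the cost may be discontinuous. For linear systems with an additive nonlinear control term, the computed cost approaches the global optimum in the first case if the cost is convex in the state, and in the third case if the stopping functions are concave in the state.

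**Key words:** *control parameterization, switching times, maximum principle, grazing, gradient method*

**Mathematics Subject Classification:** *49M37, 49K15, 90C26*

## 1 Introduction

This paper concerns control systems that run until the state first meets a given surface. Teo et al. [16] studied such a problem in order to maximize the range of a gliding projectile. Lin, Loxton, Teo and Wu [11] approximated the control by a step function with $p$ pieces, with both the values and the switching times as unknowns. They derived the gradient of the resulting cost and proved that the optimal values converge as $p\to\infty$; see also [12].

Two gaps separate that theorem from a computation. First, it concerns global minimizers of a nonconvex problem. A gradient method seeks stationary points, and these can violate Pontryagin's principle by a fixed amount for every $p$ (Example 6.1). Second, it requires each trajectory to cross the surface as soon as it touches it. If a trajectory can graze the surface, like a glider pulling out of a dive, the cost can jump and its gradient can be unbounded. The experiments in [11] were indeed sensitive to the initial guess, and the gradient had to be normalized.

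We close both gaps for problems with a constant stopping time, and for problems in which the stopping time is minimized or maximized. The data must have locally Lipschitz derivatives and the stopping time must be bounded. For smoother data, a change of time variable brings every problem with transversal stopping, and every problem whose cost has a nonvanishing rate of fixed sign, into one of these forms.

We arrange the initial control in blocks of $M$ pieces, whose values reproduce all velocities up to an error $\delta$ by convex combination. Most pieces may have length zero. We then take projected gradient steps of constant length $\eta\le M^{-2}$. Theorem 5.1 shows that if $p\ge C\eta^{-2}$, then within $C\eta^{-2}$ steps the method returns a control whose error in the maximum principle is at most
$$C\big(\delta+M^{1/2}\eta^{1/4}\big).$$
The method never maximizes a Hamiltonian, inserts a piece, or imposes a path constraint. Nevertheless, when the stopping time is maximized, the condition obtained is the maximum principle with state constraints. Theorems 5.4 and 5.5 give global optimality for linear systems with an additive nonlinear control term, under convexity or concavity in the state alone.

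Earlier convergence results for stationary points on fixed grids [14] give conditions for small changes of the control value, which are weaker than Pontryagin's. The stronger condition has been reached by methods that search the control set or alter the mode sequence during the iteration [2, 3, 13], or that relax the problem and then round [17]. To our knowledge, it has not been proved for a plain gradient iteration with all switching times free. The unreliability of pathwise gradients across discontinuities is discussed in [15].

Several ingredients have precedents. Intervals of length zero were used to encode needle variations by Dubovitskii and Milyutin [5]. Long lists of values with variable durations appear in [1, 6, 10]. In [6] the ends of each list are pinned to a grid. Here nothing is pinned, and we must prove that the grid cannot become too coarse before the method stops. That argument is in the spirit of Kohn and Otto [9]. The use of many diverse parameters parallels [4]. Our distance argument is the classical one for perceptrons and quasiconvex subgradient methods [8], and switching subgradient methods [7] use a related mechanism for explicitly given constraints.

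## 2 Problem Statement

Let $U\subset\mathbb R^r$ be compact and convex. An *admissible control* is a measurable function $u:[0,1]\to U$. Its trajectory $x_u$ solves
$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x^0\in\mathbb R^n.\tag{2.1}$$
Time may be one of the state variables. We are given stopping functions $\Phi_1,\dots,\Phi_m$ and a terminal cost $\Psi$ on $\mathbb R^n$. The following assumptions hold throughout.

**Assumption 2.1.** The functions $f$, $\Phi_j$ and $\Psi$ have locally Lipschitz first derivatives.

**Assumption 2.2.** All trajectories exist on $[0,1]$ and lie in one closed ball $\mathcal B$.

**Assumption 2.3.** We have $\Phi_j(x^0)>0$ for all $j$, and every trajectory meets some surface $\{\Phi_j=0\}$ by time $1$.

Apart from the Lipschitz requirement, these follow from the hypotheses of Section 2 of [11] after rescaling time. Let $T(u)$ be the first time at which $x_u$ meets one of the surfaces.

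**Problem P.** Minimize $J(u):=\Psi(x_u(T(u)))$ over all admissible controls.

We consider three cases.

- **Case A.** $T\equiv1$, and $\Psi$ is arbitrary.
- **Case B.** $J=T$, and $m=1$.
- **Case C.** $J=-T$, and $m$ is arbitrary.

**Proposition 2.4.** *Let $m=1$ and let $\Phi=\Phi_1$ and $\Psi$ be of class $C^3$. Let $\mathcal K$ be the closure of the set of states visited up to the stopping time.*

1. *If $\nabla\Phi\, f<0$ on $(\mathcal K\cap\{\Phi=0\})\times U$, a change of time variable turns Problem P into Case A.*
2. *If $\nabla\Psi\, f>0$ (respectively $<0$) on $\mathcal K\times U$, a change of time variable turns it into Case B (respectively C).*

*The change preserves state paths up to stopping, the number of pieces of a step control, and the cost up to an increasing affine map.*

*Proof.* Adjoin time to the state and cut off $f$ outside $\mathcal B$. Let $\beta(t,x,w)$ have locally Lipschitz derivatives and be positive on $[0,1]\times\mathcal K\times U$. Modify it elsewhere so that it lies between two positive constants. The bi-Lipschitz substitution $ds=\beta\,dt$ gives the system $dx/ds=f/\beta$, which has the same paths.

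For part 2, take $\beta$ to be a small multiple of $|\nabla\Psi f|$. For part 1, compactness gives a $k$ with $k\Phi-\nabla\Phi f>0$ on $\mathcal K\times U$. Take $\beta=e^{-kt}(k\Phi-\nabla\Phi f)/\Phi(x^0)$. Then $s=1-e^{-kt}\Phi(x(t))/\Phi(x^0)$ up to stopping, so the system stops exactly at $s=1$. □

**Remark 2.5.** Case C also contains fixed-time problems with path constraints $h_j(x(t))>0$. Rescale $\Psi$ to take values in $(0,1/2)$ on $\mathcal B$. Multiply $f$ by a smooth function of time that has integral $1$, is positive on $[0,1/2)$ and vanishes afterwards. Use the $h_j$ and $1-\Psi(x)-t$ as stopping functions. Infeasible controls then have $T\le1/2$, and feasible ones have $T=1-\Psi(x(1/2))>1/2$.

We now define the error in the maximum principle. Fix $u$, and let $X(s,t)$ be the transition matrix of $\dot\xi=f_x(x_u,u)\xi$. For $\varphi\in\{\Psi,\Phi_1,\dots,\Phi_m\}$ and $s\in[0,1]$, define the costate
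$$\lambda_{\varphi,s}(t):=\begin{cases}\nabla\varphi(x_u(s))X(s,t),&t\le s,\\0,&t>s.\end{cases}$$
For a bounded measurable row vector function $\lambda$ and an admissible control $v$, put
$$V(u,\lambda;v):=\int_0^1\lambda\,[f(x_u,v)-f(x_u,u)]\,dt,$$
$$\Delta(u,\lambda):=\int_0^1\max_{w\in U}\lambda\,[f(x_u,w)-f(x_u,u)]\,dt.$$
Using finite nets of $U$, we see that $\Delta(u,\lambda)$ is the supremum of $V(u,\lambda;v)$ over controls $v$ with finitely many values. The *Pontryagin residual* is
$$E(u):=\begin{cases}\Delta(u,-\lambda_{\Psi,1}),&\text{Case A},\\[2pt] \Delta(u,-\lambda_{\Phi_1,T(u)}),&\text{Case B},\\[2pt] \displaystyle\inf_\mu\Big\{\Delta(u,\lambda_\mu)+\int\Phi_j(x_u(s))\,d\mu(j,s)\Big\},&\text{Case C}.\end{cases}$$
Here $\mu$ ranges over the probability measures on $\{1,\dots,m\}\times[0,T(u)]$, and $\lambda_\mu:=\int\lambda_{\Phi_j,s}\,d\mu(j,s)$.

All terms are nonnegative. The term $\Delta$ measures the failure of $u(t)$ to maximize the Hamiltonian over the whole of $U$. In Case C, $\mu$ is the multiplier of the state constraints $\Phi_j\ge0$, and the second term measures complementary slackness (see [18]).

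## 3 Control Parameterization

Define the compact convex set
$$Z:=\{z=(\sigma,\tau):\ \sigma\in U^p,\ 0\le\tau_1\le\dots\le\tau_{p-1}\le1\},$$
and put $\tau_0=0$, $\tau_p=1$. Let $u_z$ equal $\sigma_i$ on $[\tau_{i-1},\tau_i)$. We write $x_z$, $T(z)$, $J(z)$ and $E(z)$ for the quantities belonging to $u_z$.

**Problem P(p).** Minimize $J(z)$ over $z\in Z$.

This is the approximate problem of [11], with switching times in place of durations as coordinates. We use the scaled Euclidean structure
$$\langle y,z\rangle:=p\,y\cdot z,\qquad\|z\|:=\sqrt p\,|z|,$$
and denote the projection onto $Z$ by $\Pi$. The scaling affects neither $\Pi$ nor the direction of a gradient.

**Definition 3.1.** Points $w_1,\dots,w_M\in U$ form a *$\delta$-palette* if for each $w\in U$ there are convex weights $\pi_i$ with
$$\Big|f(x,w)-\sum_i\pi_if(x,w_i)\Big|\le\delta,\qquad x\in\mathcal B.$$
Let $p=NM$, and divide the pieces into $N$ consecutive *blocks* of $M$ pieces. A point $z^0\in Z$ is *$(M,\delta)$-padded* if $\tau^0_{bM}=b/N$ for all $b$ and the values in each block form a $\delta$-palette.

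**Remark 3.2.** Every control that is constant on the cells $[(b-1)/N,b/N)$ has a padded representation: add a palette to each cell, using pieces of length zero. A fine net of $U$ is a palette with $M=O(\delta^{-r})$. If $U$ is a box, Taylor's formula shows that a uniform grid with $M=O(\delta^{-r/2})$ suffices. If, in addition, $f$ is affine in the control, the vertices form a $0$-palette.

From now on, $z^0$ is $(M,\delta)$-padded and
$$Z_R:=\{z\in Z:\|z-z^0\|\le R\},\qquad R\ge M.$$
For $z\in Z$, block $b$ occupies the interval $I_b=[\tau_{(b-1)M},\tau_{bM})$, whose length we denote by $\ell_b$. A long block can form only if many switching times move. The next lemma quantifies this.

**Lemma 3.3.** *If $z\in Z_R$, then*
$$\max_i|\tau_i-i/p|\le4(R/p)^{2/3},\qquad\max_b\ell_b\le9(R/p)^{2/3},\qquad\sum_b\ell_b^2\le17R/p.$$

*Proof.* Put $e_i=\tau_i-i/p$. Since $|\tau_i^0-i/p|\le M/p$, we have $\sum e_i^2\le4R^2/p$.

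Suppose that $e_i=a>0$. Then $pa\le p-i$, and the ordering of the switching times gives $e_{i+k}\ge a/2$ for $0\le k\le pa/2$. Hence $pa^3/8\le4R^2/p$. Negative $e_i$ are treated symmetrically, which proves the first bound. The second follows from $\ell_b\le\min\{1,M/p+2\max|e_i|\}$.

Let $F(t)=i/p$ on $[\tau_i,\tau_{i+1})$. Since $e_0=e_p=0$,
$$\int_0^1(t-F)^2dt=\frac13\sum_{i=1}^p\big[(e_i+1/p)^3-e_i^3\big]\le\frac2p\sum_{i=1}^p(e_i^2+p^{-2})\le\frac{10R^2}{p^2}.$$
On $I_b$ we have $|F-b/N|\le M/p$. Therefore
$$\frac{\ell_b^3}{12}\le\int_{I_b}(t-b/N)^2dt\le2\int_{I_b}(t-F)^2dt+\frac{2M^2\ell_b}{p^2}.$$
Summing gives $\sum\ell_b^3\le264R^2/p^2$. As $\sum\ell_b=1$, the Cauchy–Schwarz inequality yields the third bound. □

It is essential below that the third bound is linear in $R$ rather than quadratic.

## 4 Solving Problem P(p)

For $\varphi\in\{\Psi,\Phi_1,\dots,\Phi_m\}$, put $g_\varphi(z,s):=\varphi(x_z(s))$. Using the costate of $u_z$, define
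$$h(t,w):=\lambda_{\varphi,s}(t)f(x_z(t),w).$$
Let $G_\varphi(z,s)$ be the vector whose $\sigma_i$ and $\tau_i$ components are, respectively,
$$\frac1p\int_{\tau_{i-1}}^{\tau_i}h_w(t,\sigma_i)\,dt,\qquad\frac1p\big[h(\tau_i,\sigma_i)-h(\tau_i,\sigma_{i+1})\big].\tag{4.1}$$
When $s$ is not a switching time, this is the gradient of $g_\varphi(\cdot,s)$ with respect to $\langle\cdot,\cdot\rangle$. We omit $\varphi$ when no confusion can arise.

Constants in this section depend only on $\operatorname{diam}U$ and on bounds, over $\mathcal B\times U$, for $f$, the first derivatives of the data, and their Lipschitz constants. We fix one such constant $L\ge\max\{1,\sup J-\inf J\}$, large enough for the next two lemmas. Put
$$\kappa_s:=(R/p)^{1/3}\quad(s<1),\qquad\kappa_1:=0.$$

**Lemma 4.1.** *Let $y,z\in Z_R$ and $s\in[0,1]$. Then $\|G(z,s)\|\le L$, the function $g(z,\cdot)$ is $L$-Lipschitz, and*
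$$|g(y,s)-g(z,s)-\langle G(z,s),y-z\rangle|\le L\big(\|y-z\|+\kappa_s\big)\|y-z\|.$$

*Proof.* The first two claims follow from (4.1) and (2.1).

Write $z=(\sigma,\tau)$, $y=(\sigma',\tau')$, $u=u_z$ and $v=u_y$. Then
$$\|v-u\|_{L^1}\le\max_i|\sigma_i'-\sigma_i|+\operatorname{diam}U\sum_i|\tau_i'-\tau_i|=O(\|y-z\|).$$
By Gronwall's lemma, $\xi=x_v-x_u$ is uniformly $O(\|y-z\|)$. Moreover,
$$\dot\xi=f_x(x_u,u)\xi+f(x_u,v)-f(x_u,u)+O(|\xi|^2+|\xi||v-u|).$$
Variation of constants gives
$$g(y,s)-g(z,s)=\int_0^1[h(t,v(t))-h(t,u(t))]\,dt+O(\|y-z\|^2).$$
Changing first the values and then the switching times, we write the integral exactly as
$$\sum_{i=1}^p\int_{\tau_{i-1}}^{\tau_i}[h(t,\sigma_i')-h(t,\sigma_i)]\,dt+\sum_{i=1}^{p-1}\int_{\tau_i}^{\tau_i'}[h(t,\sigma_i')-h(t,\sigma_{i+1}')]\,dt.$$
The first sum equals the $\sigma$ part of $\langle G,y-z\rangle$ up to $O(\|y-z\|^2)$.

The function $h$ is Lipschitz on $[0,s]\times U$ and vanishes for $t>s$. Call $i$ exceptional if exactly one of $\tau_i,\tau_i'$ exceeds $s$. For the other indices, the integrand in the second sum differs from $h(\tau_i,\sigma_i)-h(\tau_i,\sigma_{i+1})$ by $O(|y-z|)$. Their total error is $O(\|y-z\|^2)$.

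If $s=1$, no index is exceptional. If $s<1$, an exceptional index satisfies $|s-i/p|\le4\kappa_s^2$ by Lemma 3.3, so there are at most $8p\kappa_s^2+1\le9p\kappa_s^2$ of them. Each contributes an error $O(|\tau_i'-\tau_i|)$. By the Cauchy–Schwarz inequality, their total is $O(\kappa_s\|y-z\|)$. □

We next show that every strong variation of the control is reproduced, to first order, by a feasible direction of controlled length.

**Lemma 4.2.** *Let $z\in Z_R$, and let $v$ be an admissible control with finitely many values. There is a $y\in Z$ with $\|y-z\|\le5\sqrt{MR}$ such that, for all $\varphi$ and $s$,*
$$\big|\langle G_\varphi(z,s),y-z\rangle-V(u_z,\lambda_{\varphi,s};v)\big|\le L\Big(\delta+\frac{MR+R^{3/2}}p+M\kappa_s^2\Big).\tag{4.2}$$

*Proof.* For $t\in I_b$, let $\pi_i(t)$ be the weights that Definition 3.1 assigns to $v(t)$, using the initial values $\sigma_i^0$ of block $b$. Define $y=(\sigma,\tau')$ by keeping the values and the block endpoints of $z$, and giving piece $i$ of block $b$ the length $\int_{I_b}\pi_i\,dt$. Each switching time of that block moves by at most $\ell_b$. By Lemma 3.3,
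$$\|y-z\|^2\le pM\sum_b\ell_b^2\le17MR.$$

Blocks of length zero contribute nothing to either term on the left of (4.2). Take a nonempty block with $s\notin I_b$, and fix $t_b\in I_b$. Its contribution to $\langle G,y-z\rangle$ is
$$\sum_i(\tau_i'-\tau_i)[h(t_b,\sigma_i)-h(t_b,\sigma_{i+1})]+O(M\ell_b^2),$$
where $i$ runs over the inner switching times of the block. Summation by parts turns the sum into
$$\int_{I_b}\Big[\sum_i\pi_i(t)h(t_b,\sigma_i)-h(t_b,u_z(t))\Big]dt.$$
Replace $t_b$ by $t$, replace $\sigma_i$ by $\sigma_i^0$ in the weighted sum, and use the palette property. The contribution becomes
$$\int_{I_b}[h(t,v(t))-h(t,u_z(t))]\,dt+O(M\ell_b^2+\ell_bd_b+\ell_b\delta),$$
where $d_b$ is the largest $|\sigma_i-\sigma_i^0|$ in the block. Since $\sum d_b^2\le R^2/p$, Lemma 3.3 bounds the sum of these errors by $O(MR/p+R^{3/2}/p+\delta)$.

At most one block contains $s$, and none does if $s=1$. Its contributions to both terms are $O(M\ell_b)=O(M\kappa_s^2)$. □

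Define the search direction
$$A(z):=\begin{cases}-G_\Psi(z,1),&\text{Case A},\\-G_{\Phi_1}(z,T(z)),&\text{Case B},\\ \phantom{-}G_{\Phi_j}(z,T(z)),&\text{Case C},\end{cases}$$
where $j$ is any index with $\Phi_j(x_z(T(z)))=0$.

Suppose that a single surface is met transversally, away from the switching times. Implicit differentiation, as in (4.14) and (4.31) of [11], then gives $\nabla T=G/|\partial_sg|$. Thus $A(z)$ is a positive multiple of $-\nabla J(z)$. Normalization removes the factor that blows up at grazing, and $A(z)$ is defined on all of $Z$. We interpret $A/\|A\|$ as $0$ when $A=0$.

**Algorithm 4.3.** Input a padded point $z^0$ and a step length $\eta>0$.

(i) Set $z:=z^0$, $\bar z:=z^0$ and $q:=0$.

(ii) Set $z:=\Pi\big(z+\eta A(z)/\|A(z)\|\big)$ and $q:=q+1$.

(iii) If $\|z-\bar z\|>2\sqrt\eta$, return $\bar z$.

(iv) If $J(z)\le J(\bar z)-\eta$, set $\bar z:=z$ and $q:=0$.

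(v) If $q\ge1/\eta$, return $\bar z$. Otherwise, go to Step (ii).

Steps (iii)–(v) only decide when to stop and which iterate to return. No step is rejected, even if it makes the cost jump upwards.

## 5 Convergence Results

The following is our main result.

**Theorem 5.1.** *Let Problem P belong to Case A, B or C. Let $z^0$ be $(M,\delta)$-padded, let $0<\eta\le M^{-2}$, and let $p\ge(4L)^4\eta^{-2}$. Then Algorithm 4.3 stops after at most $4L\eta^{-2}$ gradient steps. Its output satisfies $J(\bar z)\le J(z^0)$ and*
$$E(\bar z)\le L\delta+101L^{3/2}M^{1/2}\eta^{1/4}.\tag{5.1}$$

*Proof.* The point $\bar z$ is replaced at most $L/\eta$ times, each replacement lowers the cost, and each $\bar z$ lasts for at most $2/\eta$ steps. This proves everything except (5.1). From now on, $\bar z$ is the output and $\bar T=T(\bar z)$.

*Step 1: localization.* Put
$$\rho=\sqrt\eta,\qquad R=4L/\rho,\qquad D=5\sqrt{MR}.$$
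Then $R\ge M$, $p\ge R^4$ and $D\ge\rho$. Each replacement moves $\bar z$ by at most $2\rho$, so $\|\bar z-z^0\|\le R/2$. Hence all points of $Z$ within $2\rho$ of $\bar z$ lie in $Z_R$.

Since $\kappa_s\le1/R\le\rho$, Lemma 4.1 gives, for any two such points with $\|y-z\|\le\rho$,
$$|g(y,s)-g(z,s)-\langle G(z,s),y-z\rangle|\le2L\rho\|y-z\|\le2L\eta.\tag{5.2}$$
Also, the right side of (4.2) is at most $L(\delta+3/R)\le L\delta+\rho$.

Suppose that (5.1) fails. Since $10L\rho D=100L^{3/2}\sqrt{M\rho}$, we then have
$$E(\bar z)>L\delta+\rho+10L\rho D.\tag{5.3}$$

*Step 2: a target point.* We construct $y\in Z$ with $\|y-\bar z\|\le\rho$ such that
$$\langle A(z),y-z\rangle\ge5L\eta\tag{5.4}$$
for every $z\in Z$ satisfying
$$\|z-y\|\le\rho,\qquad J(z)>J(\bar z)-\eta,\qquad\text{and, in Case B, }T(z)\le\bar T.\tag{5.5}$$
Let $Y=\{y'\in Z:\|y'-\bar z\|\le D\}$. In each case we choose $y^*\in Y$ and put $y=\bar z+(\rho/D)(y^*-\bar z)$.

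In Case A, (5.3) and Lemma 4.2 give $y^*\in Y$ with $\langle A(\bar z),y^*-\bar z\rangle\ge10L\rho D$. By (5.2), $J(y)\le J(\bar z)-8L\eta$. For $z$ as in (5.5), a second use of (5.2) gives
$$\langle A(z),y-z\rangle\ge J(z)-J(y)-2L\eta\ge5L\eta.$$

In Case B, the same choice gives $g(y,\bar T)\le-8L\eta$, because $g(\bar z,\bar T)=0$. For $z$ as in (5.5) we have $|T(z)-\bar T|<\eta$, so $g(y,T(z))\le-7L\eta$. Since $g(z,T(z))=0$, inequality (5.2) yields (5.4).

In Case C, consider the affine functions
$$a_{j,s}(y'):=g_{\Phi_j}(\bar z,s)+\langle G_{\Phi_j}(\bar z,s),y'-\bar z\rangle,\qquad1\le j\le m,\quad0\le s\le\bar T.$$
By (5.3) and Lemma 4.2, every finite convex combination of them has maximum at least $10L\rho D$ on $Y$. By the minimax theorem, any finitely many of them are therefore simultaneously at least $10L\rho D$ at some point of $Y$. Since $Y$ is compact, one point $y^*$ serves for all of them.

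As $a_{j,s}(\bar z)\ge0$, we get $a_{j,s}(y)\ge10L\eta$. Inequality (5.2) and Lipschitz continuity in $s$ now give
$$g_{\Phi_j}(y,s)\ge7L\eta,\qquad1\le j\le m,\quad0\le s\le\min\{1,\bar T+\eta\}.$$
A point $z$ as in (5.5) stops in this time interval, possibly much earlier than $\bar T$. At its stopping time, $g_{\Phi_j}(z,T(z))=0$ for the index $j$ used in $A(z)$. Thus (5.2) again yields (5.4).

*Step 3: one gradient step.* Let $z$ satisfy (5.5), and put $d=A(z)/\|A(z)\|$ and $z^+=\Pi(z+\eta d)$. By (5.4) and $\|A(z)\|\le L$, we have $\langle d,y-z\rangle\ge5\eta$. Since $\Pi$ is nonexpansive,
$$\|z^+-y\|^2\le\|z-y\|^2-9\eta^2.\tag{5.6}$$

In Case B we also need $T(z^+)\le T(z)$. Put $w=z^+-z$, so that $\|w\|\le\eta$. The projection inequality $\langle\eta d-w,y'-z^+\rangle\le0$, applied with $y'=z$ and $y'=y$, gives
$$\eta\langle d,w\rangle\ge\|w\|^2,\qquad\eta\langle d,y-z\rangle\le\|w\|\big(\|y-z^+\|+\eta\big)\le2\rho\|w\|.$$
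The second inequality and (5.4) imply $\|A(z)\|\|w\|\ge\frac52L\rho\eta$. The first then implies $\langle A(z),w\rangle\ge\frac52L\rho\|w\|$. By (5.2), $g(z^+,T(z))\le0$, and hence $T(z^+)\le T(z)$.

*Step 4: contradiction.* Let $z_0=\bar z,z_1,\dots,z_q$ be the iterates from the last time $\bar z$ was set until the algorithm stops. For $k<q$ we have $J(z_k)>J(\bar z)-\eta$. By induction and Step 3, these points satisfy (5.5), and
$$\|z_q-y\|^2\le\eta-9q\eta^2.$$
Thus $q<1/\eta$ and $\|z_q-\bar z\|\le2\rho$. Neither stopping test applies at $z_q$, which is a contradiction. □

If $U$ is a box, take $\delta=\varepsilon$, $M=O(\varepsilon^{-r/2})$ and $\eta=\varepsilon^4/M^2$. Then $O(\varepsilon^{-8-2r})$ pieces and steps give $E(\bar z)=O(\varepsilon)$. For control-affine systems, $O(\varepsilon^{-8})$ suffice.

In Case A, the ordinary projected gradient method does better. Write
$$z_{k+1}=\Pi\big(z_k+A(z_k)/(2L)\big),\qquad z_0=z^0,\qquad w_k=\|z_{k+1}-z_k\|.\tag{5.7}$$
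The next theorem says that its usual stopping test certifies the maximum principle.

**Theorem 5.2.** *In Case A, let $z^0$ be $(M,\delta)$-padded, let $0<\gamma\le1/M$, and let $p\ge\gamma^{-2}$. The first index $k$ with $w_k\le\gamma$ satisfies $k\le\gamma^{-2}$ and*
$$E(z_k)\le L\delta+13L\sqrt{M\gamma}.$$

*Proof.* The projection inequality and Lemma 4.1, with $\kappa_1=0$, give
$$J(z_{k+1})\le J(z_k)-Lw_k^2.\tag{5.8}$$
The projection inequality also gives $\langle A(z_k),y-z_k\rangle\le Lw_k(2\|y-z_k\|+1)$ for all $y\in Z$. Hence, by Lemma 4.2,
$$E(z_k)\le L\Big(\delta+\frac{MR+R^{3/2}}p\Big)+11Lw_k\sqrt{MR}\qquad\text{if }z_k\in Z_R.\tag{5.9}$$
By (5.8), $\sum_jw_j^2\le1$. The first $k$ with $w_k\le\gamma$ therefore satisfies $k\le\gamma^{-2}$ and $\sum_{j<k}w_j\le1/\gamma$. Apply (5.9) with $R=1/\gamma$. □

We now pass to the limit. A *relaxed control* is a measurable family $(\nu_t)$ of probability measures on $U$. Its trajectory and costates are defined by averaging $f$ and $f_x$ over $\nu_t$.

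**Theorem 5.3.** *In Case A, B or C, let $E(u_k)\to0$. Along a subsequence, $u_k$ converges to a relaxed control $\nu$, the trajectories converge uniformly to its trajectory $x$, and $T(u_k)\to T_\infty$. Moreover, $\min_j\Phi_j(x(s))\ge0$ on $[0,T_\infty]$, with equality at $T_\infty$.*

*For almost every $t$, the measure $\nu_t$ is concentrated on the maximizers of $w\mapsto\lambda(t)f(x(t),w)$. Here $\lambda=-\lambda_{\Psi,1}$ in Case A and $\lambda=-\lambda_{\Phi_1,T_\infty}$ in Case B. In Case C, $\lambda=\lambda_\mu$ for a probability measure $\mu$ on the contact set $\{(j,s):s\le T_\infty,\ \Phi_j(x(s))=0\}$.*

*Proof.* Relaxed controls are sequentially compact for convergence against bounded integrands that are measurable in $t$ and continuous in $w$. Under this convergence, the solutions of (2.1) and of its variational equation converge uniformly [19]. This gives the first part.

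In Case C, choose $\mu_k$ attaining $E(u_k)$ up to $1/k$, and pass to a weak limit $\mu$. Then $\int\Phi_j(x(s))\,d\mu=0$, so $\mu$ is carried by the contact set.

In all cases the costates are uniformly bounded. They converge to $\lambda(t)$ except possibly at $T_\infty$ and at the atoms of $\mu$, and hence converge in $L^1$. Passing to the limit in $\Delta$ gives
$$\int_0^1\Big[\max_w\lambda f(x,w)-\int_U\lambda f(x,w)\,\nu_t(dw)\Big]dt=0.$$
The integrand is nonnegative, so it vanishes almost everywhere. □

For the last two theorems, consider a system
$$\dot\xi=Q(t)\xi+b(t,u),\tag{5.10}$$
with time adjoined to the state. No convexity of $b$ or of $b(t,U)$ is required.

**Theorem 5.4.** *In Case C, let the system be (5.10), and let each $\Phi_j(t,\xi)$ be concave in $\xi$. Under the hypotheses of Theorem 5.1, let $\varepsilon$ denote the right side of (5.1). If some admissible control keeps all $\Phi_j>\varepsilon$ on $[0,s]$, then $T(\bar z)>s$. In particular, $T(\bar z)\to\sup_uT(u)$ as $\varepsilon\to0$.*

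*Proof.* The difference of two trajectories solves the variational equation exactly. By concavity,
$$\Phi_j(x_v(t))\le\Phi_j(x_u(t))+V(u,\lambda_{\Phi_j,t};v)$$
for all $u,v,j,t$. Integrating against $\mu$ and taking the infimum gives
$$\min_j\ \min_{t\le T(u)}\Phi_j(x_v(t))\le E(u).$$
With $u=u_{\bar z}$, this proves the first claim. For each $s<\sup T$, some control keeps all $\Phi_j$ bounded away from zero on $[0,s]$. This proves the second. □

**Theorem 5.5.** *In Case A, let the system be (5.10) and the cost be*
$$J(u)=\Psi_0(\xi(1))+\int_0^1\big[\mathcal L_1(t,\xi)+\mathcal L_2(t,u)\big]dt,$$
*where $\Psi_0$ and $\mathcal L_1$ are convex in $\xi$, and the integral is adjoined to the state. There is a constant $C$, depending only on $L$, with the following property. Let $0<\varepsilon\le1/2$, let $z^0$ be $(M,\delta)$-padded with $\delta\le\varepsilon/(4L)$, and let $p\ge CM^2\varepsilon^{-1}\log^3(1/\varepsilon)$. Then the iterates (5.7) satisfy*
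$$J(z_k)\le\inf_uJ(u)+\varepsilon\qquad\text{for all }k\ge CM^2\varepsilon^{-1}\log^2(1/\varepsilon).$$

*Proof.* Convexity gives $J(v)\ge J(u)+V(u,\lambda_{\Psi,1};v)$. Hence the nonincreasing sequence $e_k:=J(z_k)-\inf_u J(u)$ satisfies $e_k\le E(z_k)$.

Put $R=484M\log^2(L/\varepsilon)$, and take $C$ so large that $L(MR+R^{3/2})/p\le\varepsilon/4$. If $z_k\in Z_R$ and $e_k>\varepsilon$, then (5.9) gives $Lw_k\ge e_k/(22\sqrt{MR})$. By (5.8),
$$e_{k+1}\le e_k\exp\Big(-\frac{w_k}{22\sqrt{MR}}\Big),\qquad e_{k+1}\le e_k-\frac{e_k^2}{484LMR}.\tag{5.11}$$
Suppose that $e_k>\varepsilon$ and that all earlier iterates lie in $Z_R$. Since $e_0\le L$, the first inequality gives
$$\sum_{j<k}w_j\le22\sqrt{MR}\,\log(L/\varepsilon)=R.$$
By induction, $z_k\in Z_R$ as long as $e_k>\varepsilon$. For these indices, the second inequality gives $1/e_k\ge k/(484LMR)$. Thus $k<484LMR/\varepsilon$, as required. □

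## 6 Two Examples

The examples show that the results depend on free switching times, on padding and, in Case C, on accepting steps that worsen the cost.

**Example 6.1.** Minimize $\int_0^1(1-u^2)\,dt$ with $U=[-1/2,1]$. The optimal value is $0$, while $u\equiv-1/2$ has $J=E=3/4$. Without padding, this control is a local minimizer of Problem P(p) for every $p$. With padding but frozen switching times, projected gradient steps leave it unchanged. With padding and free switching times, Theorem 5.5 applies to the same initial control and makes the cost arbitrarily small.

**Example 6.2.** Maximize the stopping time for
$$\dot\xi=u\in[0,1],\qquad\xi(0)=0,$$
$$\Phi_1=1+\xi-2t,\qquad\Phi_2=0.01+8(t-\tfrac14)^2-\xi.$$
The control that switches from $0$ to $1$ at $t=1/3$ has $T=2/3$. Let $N$ be divisible by $4$. Start from $u\equiv0$, represented in each block by the values $(1,0,1)$ with outer pieces of length zero. This point is $(3,0)$-padded and has $T=1/2$. By Theorem 5.4, the output of Algorithm 4.3 approaches $\sup T\ge2/3$ as $\eta\to0$, with $p$ as in Theorem 5.1.

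Now consider any iteration $z_{k+1}=\Pi(z_k+\alpha_kA(z_k))$, with $\alpha_k\ge0$, along which $T$ does not decrease. We claim that $T(z_k)<0.52$ for all $k$, however large $N$ is.

Since $\Phi_2>0$ for $t\ge1/2$, every iterate stops on the first surface. The $\tau_i$ component of $pA$ is thus $\sigma_i-\sigma_{i+1}$ if $\tau_i\le T$, and zero otherwise. Its $\sigma_i$ component is the length of piece $i$ before $T$. In particular, values equal to $1$ remain equal to $1$.

We show by induction that the blocks in $[0,1/2]$ keep their endpoints and remain identical and symmetric. Project their inner switching times pair by pair. Each pair moves equally towards the midpoint of its block, stopping there if the two meet. The middle values also change equally.

Project the switching times with $i\ge p/2$ separately. The partial sums of their increments telescope to nonnegative multiples of $1-\sigma_l$. All initial averages of the moved sequence are therefore at least $1/2$, and the first equals $1/2$. The first entry of a projection onto nondecreasing sequences is the least initial average, and the upper bound $1$ only truncates that projection. Hence $\tau_{p/2}$ stays at $1/2$. The separate projections fit together in $Z$, so they give $\Pi$, and the induction is complete.

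It follows that $\xi(1/2)=2\xi(1/4)<0.02$. Therefore $2T=1+\xi(T)<0.52+T$, which proves the claim.

## 7 Conclusion

In Cases A, B and C, gradient steps on a sufficiently fine padded control reach the maximum principle to any prescribed accuracy. Moving the switching times supplies the strong variations, and their ordering keeps the grid fine for long enough. In Case C, the gradients computed after premature stops enforce the hidden state constraints.

The theorems do not cover Algorithm 4.5 of [11] as written, since it uses durations as coordinates and a line search. We have not verified the hypotheses for the glider data of [11], and we do not claim that the exponents are optimal. Problems that combine grazing with a cost that is not monotone along trajectories remain open.
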